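# Conserved Links and Locked Formations in Fixed-Wing Collision Avoidance With a Shared Turning Maneuver

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which missions remain possible for fixed-wing aircraft protected by the shared-turn barrier functions of Squires et al. We consider level flight in open airspace, a common turn strictly inside the actuator limits, and states strictly inside the safe set. The states that some nominal controller can reach are shown to be exactly those in the same connected component of the safe set, with or without communication. Each pair of aircraft is either *linked* or *unlinked*, and the safety filter never changes which. A linked pair stays within four turn radii forever, and a fleet can disperse if and only if it has no links. We then prove that adding aircraft can freeze any safe formation to a prescribed accuracy, provided the safety distance is small enough for that formation and accuracy. For every fixed ratio of safety distance to turn radius below an absolute constant, which we do not estimate, reachability is PSPACE-complete and some feasible missions take time exponential in a power of the fleet size. Every strictly safe state becomes reachable if the fleet may change its shared turn rate.

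## I. Introduction

A safety filter lets a designer treat collision avoidance separately from the mission. A nominal controller proposes an input, and a quadratic program (QP) replaces it with the nearest input satisfying a set of barrier function inequalities [2]. Squires, Pierpaoli, Konda, Coogan, and Egerstedt [1] made this possible for arbitrarily many fixed-wing aircraft. Their barrier function is the smallest separation that would occur if the fleet flew a shared evading maneuver forever, and their main example is a common turn. Related constructions are known as backup barrier functions [3], and a turning backup has been flight tested [4]. These guarantees describe where the fleet will not go. In this paper we ask where it still can go.

Loss of progress under barrier functions has received considerable attention. The QP can create deadlock [5], unwanted stable equilibria [6], and prolonged mutual blocking of two airplanes [7]. These effects arise from the interaction of the QP with a given nominal controller, and the remedies alter that controller or the objective [5, 7, 8]. Topology has also been used to decide whether a barrier function exists [9] and to classify conflict resolution maneuvers by braids [10]. The obstruction studied here applies to every nominal controller, objective, and gain. We are not aware of an earlier description of it.

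Several ideas come from geometry. The sign we attach to a pair of aircraft is the linking number of two skew lines [11], although a common speed restricts those lines to a hypersurface and the safety distance imposes a fixed clearance. Our locking theorem is modeled on the results that causal relations determine Minkowski geometry [12] and unit distances determine Euclidean geometry [13]. Its closest finite analogue is a theorem of Goaoc and Padrol [14] on orientations of point sets. Finally, motion planning is PSPACE-hard for rectangles in a box [15] and for equal discs in a polygon with holes [16]. Those reductions use walls, whereas our aircraft are identical and the airspace is empty.

This paper makes four contributions, all for level flight and strictly safe states. First, it determines the reachable states of both filters in [1] and gives a pairwise test for whether a fleet can disperse. Second, it shows that the filter alone can hold a formation nearly rigid when the safety distance is small. Third, it uses such formations to prove PSPACE-completeness and a flight time lower bound at a fixed, sufficiently small safety distance. Fourth, it shows that links persist throughout a natural class of barrier functions, and that varying one shared parameter removes the obstruction.

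Section II recalls the filters. Sections III to VI present the four contributions in order, and Section VII concludes. Two lemmas are proved in the Appendix.

## II. SHARED TURN BACKGROUND

We identify the plane with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. In level flight, the model of [1] for aircraft $i\in\{1,\dots,k\}$ is

$$\dot p_i=v_ie^{\mathrm i\theta_i},\qquad \dot\theta_i=\omega_i,\qquad u_i=(v_i,\omega_i)\in U=[v_{min},v_{max}]\times[-\omega_{max},\omega_{max}],$$

where $v_{min}>0$.

**Assumption 1.** The evading maneuver gives every aircraft the same constant input $\gamma=(v,\omega)$, where $\omega>0$ and $\gamma$ is interior to $U$.

This is the turning maneuver simulated in [1]. Let

$$r=v/\omega,\qquad w_i=-\mathrm i re^{\mathrm i\theta_i},\qquad c_i=p_i-w_i .$$

Under $\gamma$, aircraft $i$ follows $c_i+w_ie^{\mathrm i\omega\tau}$, so $c_i$ is its turn *center*. We regard its state as a point $x_i=(c_i,w_i)$ of $M=\{(c,w):|w|=r\}$, with the distance inherited from $\mathbb C^2$. For $x,y\in M$ define

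$$m(x,y)=|c_x-c_y|-|w_x-w_y| .$$

With safety distance $D_s>0$, the barrier function of [1] for a pair is

$$h^{ij}=\min_{\tau\ge0}\left|c_i-c_j+(w_i-w_j)e^{\mathrm i\omega\tau}\right|-D_s=|m(x_i,x_j)|-D_s .\tag{1}$$

The *strictly safe set* $\mathcal C^\circ\subset M^k$ is the set where every $h^{ij}$ is positive.

Let $\alpha$ be a locally Lipschitz class $\mathcal K$ function, and let $[L_gh^{ij}]_i$ be the coefficient of $u_i$ in $\dot h^{ij}$. Since $h^{ij}$ is constant along $\gamma$, the centralized filter of [1] imposes

$$[L_gh^{ij}]_i(u_i-\gamma)+[L_gh^{ij}]_j(u_j-\gamma)+\alpha(h^{ij})\ge0\qquad(i<j).\tag{2}$$

The limited communication filter imposes the stronger conditions

$$[L_gh^{ij}]_i(u_i-\gamma)+\tfrac12\alpha(h^{ij})\ge0\qquad(i\ne j).\tag{3}$$

Where the Lipschitz function (1) is not differentiable, we require these inequalities for every Clarke generalized gradient.

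**Definition 1.** Fix either filter. A trajectory is *filtered* if its inputs lie in $U$ and satisfy that filter's inequalities almost everywhere. One state is *reachable* from another if a filtered trajectory joins them in finite time.

The QP leaves an admissible input unchanged. Filtered trajectories are therefore exactly those that some nominal input produces.

## III. REACHABLE STATES UNDER THE FILTER

### A. Motivating Example

Place the aircraft in a counterclockwise holding pattern of radius $R\in[r,2r)$, at positions $p_i=Re^{\mathrm i\phi_i}$. Then $w_i=re^{\mathrm i\phi_i}$ and

$$m(x_i,x_j)=(R-2r)\,|e^{\mathrm i\phi_i}-e^{\mathrm i\phi_j}|<0 .$$

The simulations in [1] use $v=16$ m/s, $\omega=11.7$ deg/s, and $D_s=5$ m, so $r\approx78.4$ m. Twenty equally spaced aircraft with $R=100$ m have $|m|>17$ m for every pair, which is well inside the safe set.

However, $m$ is positive for distant aircraft, and (1) forbids it to pass through zero. No aircraft in this pattern can ever get 309 m away from any other. Likewise, a dispersed fleet can never enter the pattern.

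### B. Reachability and Connected Components

We first show that connectivity is the only obstruction. The proof uses the classical idea that a recurrent drift does not impede controllability [17].

**Theorem 1.** *Under Assumption 1, for either filter and any $\alpha$, the states reachable from $x\in\mathcal C^\circ$ form the connected component of $x$ in $\mathcal C^\circ$.*

*Proof.* A filtered trajectory satisfies $\dot h^{ij}\ge-\alpha(h^{ij})$ almost everywhere. Since $\alpha$ is locally Lipschitz, $h^{ij}$ stays positive and the trajectory stays in its component.

For the converse, note that $\dot c_i=(v_i-r\omega_i)e^{\mathrm i\theta_i}$. Given $a_i\in\mathbb C$ and real $b_i$ with $|b_i|\le\omega/2$, apply

$$\omega_i=\omega+b_i,\qquad v_i=r\omega_i+\langle a_i,e^{\mathrm i\theta_i}\rangle$$

for one period $T=2\pi/\omega$. The heading changes by $b_iT$ modulo $2\pi$. The center changes by

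$$\Delta c_i=\tfrac12(Ta_i+J_i\bar a_i),\qquad J_i=\int_0^Te^{2\mathrm i\theta_i}\,dt,\qquad |J_i|\le\frac1{\omega+b_i}\le\frac T2 .$$

Hence $a_i\mapsto\Delta c_i$ is invertible, with $|a_i|\le4|\Delta c_i|/T$. Every state within $\varepsilon$ of the initial one is thus reached with inputs within $O(\varepsilon)$ of $\gamma$. The trajectory stays within $O(\varepsilon)$ of the initial state's orbit under $\gamma$.

Now take a path in $\mathcal C^\circ$. The orbits through it form a compact subset of $\mathcal C^\circ$. Near that set, the values $\alpha(h^{ij})$ have a positive lower bound and the gradients are bounded. For small $\varepsilon$ the inputs above therefore lie in $U$ and satisfy (3), and hence (2). Finitely many such steps traverse the path. ∎

### C. Linked Pairs

**Definition 2.** States $x,y\in M$ are *linked* if $m(x,y)<0$, *unlinked* if $m(x,y)>0$, and *null* if $m(x,y)=0$.

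Under $\gamma$, a linked pair circles each other once per period and a null pair collides.

**Theorem 2.** *Under Assumption 1, the following hold in $\mathcal C^\circ$.*

1. *Filtered trajectories preserve the set of linked pairs. A linked pair never has equal headings and always satisfies $|p_i-p_j|<4r-D_s$.*
2. *The states without links form one component. A fleet can therefore reach a state with all distances at least $4r$ if and only if it has no links.*
3. *A pair is linked if and only if its line of sight rotates counterclockwise faster than $\omega/2$ when both aircraft fly at speed $v$.*

*Proof.* The sign of $m$ cannot change while $|m|>D_s$. A linked pair satisfies $|c_i-c_j|+D_s<|w_i-w_j|\le2r$, which gives the first statement.

In a state without links, the centers are distinct, and multiplying them by $\lambda\ge1$ does not decrease any $m$. Given two such states, join their centers by a path of $k$ distinct points. After a large enough scaling, all center distances along the path exceed $2r+D_s$, so the headings may be changed freely. This proves the second statement.

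Finally, let $p=p_i-p_j$ and $w=w_i-w_j$. At speed $v$ we have $\dot p=\mathrm i\omega w$, so the line of sight rotates at rate $\dot\beta=\omega\langle p,w\rangle/|p|^2$. Then $|p-w|^2-|w|^2=|p|^2(1-2\dot\beta/\omega)$, and the left side has the sign of $m$. ∎

*Remark 1.* The smoothing terms involving $\delta$ in [1] only shrink the safe set, so they do not prevent conservation of links. Neither does altitude control within a band of height less than $D_s$. With more vertical room a pair can unlink by separating in altitude.

*Remark 2.* The real-linear map $\zeta\mapsto c\zeta+w\bar\zeta$ has determinant $|c|^2-|w|^2$, and its graph defines a line in $\mathbb{RP}^3$. Two states are null exactly when their lines meet. This is the connection with [11].

## IV. LOCKED FORMATIONS

### A. Motivating Example

The linked pairs do not determine the component. In the holding pattern above, the cyclic order of the headings is conserved as well. Relabeling the aircraft therefore gives at least $(k-1)!$ components in which all pairs are linked.

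The constraints also have a mechanical meaning. A link acts as a cord that keeps two centers within $2r$. Two aircraft with a common center and different headings act as a peg, since any aircraft unlinked to both must keep its center out of a disc. We now show that enough such constraints make a fleet nearly rigid.

### B. Locking a Formation by Adding Aircraft

In this section, Section V, and the Appendix, we choose units so that $r=1$.

A *symmetry* is a map $\Phi(c,w)=(\zeta c+a,\zeta'w)$ with $|\zeta|=|\zeta'|=1$. Physically, it combines a rigid motion of the plane with some time spent flying $\gamma$. Symmetries preserve $m$ and distances in $M$. Those with $\zeta=1$ are called *shifts*. Shifts act transitively, and each moves all states by the same distance.

**Definition 3.** A *formation* is a finite subset of $M$ in which no two distinct states are null. A *motion* moves its members continuously without making any two of them null. A formation $Y$ is *$\varepsilon$-locked* if, at every time of every motion, there is a symmetry $\Phi$ such that each $y\in Y$ is currently within $\varepsilon$ of $\Phi(y)$.

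A formation is strictly safe once $D_s$ is small enough, and all its filtered trajectories are then motions.

For later use we also control where aircraft are added. A *core* is a set $\{x\in M:|c_x-c_0|\le20\}$, and its *inner part* is $\{x\in M:|c_x-c_0|<2\}$. A *chain* is a finite sequence of states in which consecutive members are distinct and null. One step of a chain can move the center by any vector of length in $(0,2]$.

**Theorem 3.** *For every $\varepsilon>0$, every formation $P$ is contained in an $\varepsilon$-locked formation $Y$. Moreover, $Y$ can be chosen inside any open set $O$ that contains a core and, for each member of $P$, a chain from that member to the core's inner part.*

The proof passes to an infinitely dense formation, to which the following lemma applies. Arguments of complex numbers are taken in $(-\pi,\pi]$.

**Lemma 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\Omega\subset M$ be compact and contain a core. Suppose each point of $\Omega$ starts a chain that ends in the inner part and whose later members are interior to $\Omega$. Let $\Gamma\subset\Omega\times M$ be compact, with every fiber $\Gamma(x)$ nonempty and within $\varepsilon_0$ of $x$. Suppose that for all $x'\in\Gamma(x)$ and $y'\in\Gamma(y)$:*

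- *(A) $m(x,y)\,m(x',y')\ge0$;*
- *(B) if $x,y$ are linked and $0<\arg(w_y/w_x)<1$, then $\arg(w_{y'}/w_{x'})\ge0$.*

*Then $\Gamma$ is the graph of a symmetry restricted to $\Omega$.*

*Proof of Theorem 3.* The first statement is the case $O=M$ of the second.

Let $\Omega\subset O$ be the union of the core and small closed balls around the members of the given chains, with radii increasing along each chain. A shift taking a chain member to another point of its ball takes all later members into the interiors of their balls. Points of the core can step directly toward $c_0$. Thus $\Omega$ satisfies the hypothesis of Lemma 1.

The states null to a given state form a nowhere dense set. We can therefore choose formations $P\subseteq Y_1\subseteq Y_2\subseteq\cdots\subset\Omega$ whose union is dense in $\Omega$. We may assume $\varepsilon\le\min(\varepsilon_0,0.1)$. Suppose that no $Y_n$ is $\varepsilon$-locked.

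For a motion $F_t$ of $Y_n$, the quantity

$$\min_\Phi\max_{y\in Y_n}|F_t(y)-\Phi(y)|$$

is continuous and initially zero. Stop a suitable motion when this quantity first equals $\varepsilon$, and compose with the inverse of a minimizing symmetry. We obtain a map $F^{(n)}:Y_n\to M$ that is within $\varepsilon$ of the identity and at uniform distance at least $\varepsilon$ from every symmetry.

This map preserves the sign of $m$, so it satisfies (A). It also satisfies (B). Indeed, until the stopping time the relative heading of a linked pair stays within $3\varepsilon$ of its initial value and never vanishes.

A subsequence of the graphs converges in the Hausdorff metric to a compact set $\Gamma$. Its fibers are nonempty by density, and (A) and (B) pass to the limit. By Lemma 1, $\Gamma$ is the graph of a symmetry $\Phi$. The uniform distance from $F^{(n)}$ to $\Phi$ then tends to zero along the subsequence, which is a contradiction. ∎

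## V. COMPLEXITY OF MISSION FEASIBILITY

By Theorem 2, dispersal can be decided with $k(k-1)/2$ sign tests. General missions are much harder.

**Theorem 4.** *There is an absolute constant $D_0>0$ such that the following hold under Assumption 1, for either filter and any fixed rational $D_s/r\in(0,D_0]$.*

1. *Given two states of $\mathcal C^\circ$ with rational coordinates, with $k$ part of the input, deciding whether one is reachable from the other is PSPACE-complete.*
2. *For some $\kappa>0$ and infinitely many $k$, there are two mutually reachable states such that every filtered trajectory between them lasts at least $2^{k^\kappa}$ turn periods.*

We reduce from a Boolean problem. Call a formula in conjunctive normal form *local* if its variables occupy sites of $\mathbb Z^2$, at most two per site, and each clause involves two or three distinct variables at mutual distance at most 2. A *flip* changes one variable of a solution and yields another solution.

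**Lemma 2.** *Deciding whether two solutions of a local formula are joined by flips is PSPACE-hard. For some $\kappa'>0$ and arbitrarily large $N$, there are local formulas with $N$ clauses and two solutions that are joined, but only by at least $2^{N^{\kappa'}}$ flips.*

*Proof of Theorem 4.* The set $\mathcal C^\circ$ has a semialgebraic description of polynomial size. Whether two points lie in the same component of such a set is decidable in PSPACE [19]. Theorem 1 therefore gives membership.

For hardness we build one periodic mechanism containing every possible local clause. Each formula uses a finite part of it. There are finitely many clauses up to translation, so all constants below are independent of the formula.

**Step 1: Moving aircraft.** Scale the lattice by 200. Choose a point for each possible variable and each possible clause. For each literal of each clause, join the two corresponding points by a *rope*. This is a polygonal path $z_0,\dots,z_\ell$ from the variable to the clause, with $\ell\ge4$ even, all edges of length 2, and no two consecutive edges parallel.

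Make these choices periodically, keeping more than 30 from the centers of the lattice squares. Ropes may cross. Write $n_j=(z_j-z_{j-1})/2$.

Give each literal two unit vectors $e$ and $\nu$. Let $e=\mathrm i$ for a positive literal and $e=1$ for a negative one. In a clause with $q$ literals, let their vectors $\nu$ be the $q$th roots of unity. Choose the ropes so that $n_1=-e$ and $n_\ell=\nu$.

Each vertex carries one aircraft, called a *token*, with base state $(z_j,(-1)^j)$. Consecutive base states are null. The even vertices can be perturbed independently and periodically, with each odd vertex following as a transversal intersection of two circles.

An arbitrarily small perturbation therefore makes the even vertices distinct and leaves no odd vertex at distance 2 from a nonadjacent even one. The odd vertices are then distinct too, so only consecutive base states are null. We take the perturbation small enough that $|n_1+e|$ and $|n_\ell-\nu|$ are below $10^{-4}/\ell$.

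A token will have center $z_j+\eta d_j$, where $\eta>0$ is small. Assign its displacement a compact convex range $\Pi$:

- For a variable token, $\Pi$ is the square $[0,1]+\mathrm i[0,1]$.
- For a clause token, $\Pi$ is the unit disc.
- For $0<j<\ell$, $\Pi$ is the segment given by $|\langle d,n_j\rangle|\le2$ and $\langle d,n_{j+1}-n_j\rangle=0.69/(\ell-1)$.

Define the edge slacks $s_j=\langle d_{j-1}-d_j,n_j\rangle$ and put $a=\langle d_0,e\rangle$. When all displacements lie in their ranges, telescoping gives

$$\Big|\sum_{j=1}^{\ell}s_j-\big(0.69-a-\langle d_\ell,\nu\rangle\big)\Big|<0.001 .\tag{4}$$

**Step 2: Intended positions.** Tokens keep their base headings. A variable's displacement lies on the quarter circle from $1$, meaning true, to $\mathrm i$, meaning false. Thus $a=0$ for a true literal and $a=1$ for a false one.

Let $\bar a$ be the mean of $a$ over a clause, and suppose $\bar a\le2/3$. Place the clause token at the shortest vector satisfying $\langle d_\ell,\nu\rangle=\bar a-a$ for each of its literals. This vector has length at most $2/3$.

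By (4), each rope has total slack between $0.02$ and $0.7$. Place its interior tokens so that all its slacks are equal. Then $|\langle d_j,n_j\rangle|<2$, so these tokens lie in their ranges. The positions depend continuously on the variables and satisfy

$$s_j>0.02/\ell,\qquad \langle d_1,n_1\rangle<-0.01/\ell .\tag{5}$$

**Step 3: Stationary aircraft.** Fix a small $\varepsilon>0$ depending only on the ropes, as required in Step 6. For each token with base state $(z,w)$, choose a finite $\varepsilon$-dense set of unit vectors $n$. For each $n$, add an *anchor* with state

$$\big(z-[\,2-\eta(\chi(n)+\varepsilon)\,]\,n,\;-w\big),\qquad \chi(n)=\max_{d\in\Pi}\langle d,n\rangle .$$

Choose the directions one at a time and periodically, so that at $\eta=0$ each anchor is null to no other anchor and to no token but its own. Each choice excludes only finitely many directions.

At each variable, also add two *peg* aircraft $(z,e^{\pm\mathrm i\phi})$, where $\phi=\arcsin((1-\varepsilon)\eta)$. The table lists all pairs that are null at $\eta=0$, together with their values of $m/\eta$ in intended positions, up to $O(\eta)$.

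| Pair | $m/\eta$ | Type |
|---|---|---|
| consecutive tokens | $-s_j$ | linked |
| token and its anchor | $\langle d,n\rangle-\chi(n)-\varepsilon$ | linked |
| variable token and its peg | $\varepsilon$ | unlinked |
| two pegs of one variable | $-2(1-\varepsilon)$ | linked |
| peg and an anchor of its variable | $-\chi(n)-\varepsilon$ | linked |
| peg and a token adjacent to its variable | $\langle d_1,n_1\rangle$ | linked |

The signs follow from (5) and from $0\in\Pi$ for variables. For small $\eta$, no pair is null in any intended position.

**Step 4: Locking the anchors and pegs.** Let $O$ be the set of states that are null to no intended position of any token. It is open, contains all anchors and pegs, and contains a core at the center of each lattice square.

Fix a clause and one such core. Let $P$ consist of the anchors and pegs of all tokens on the clause's ropes. We verify the chain condition of Theorem 3.

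First take $\eta=0$. For $x\ne x'$, the states null to both are nowhere dense among the states null to $x$, as shown at the start of the Appendix. A chain from an anchor to the inner part can therefore be perturbed, one member at a time and shifting the remainder along, until no member after the first is null to a token.

For a peg, begin the chain by stepping to $(z+2n,-1)$. Here $n$ lies in the open first quadrant and is chosen so that this state is null to no token except the peg's own variable. Continue as for an anchor.

For small $\eta>0$, shift each chain so that it starts at the actual anchor or peg. Only the first step from a peg needs checking. Its value of $m$ with the variable token is $-\eta\langle d_0,n\rangle+O(\eta^2)$, which is negative on the whole quarter circle. All the chains thus lie in $O$. Fix $\eta$ small enough for this and for Step 3.

Theorem 3 now extends $P$ to an $(\varepsilon\eta/2)$-locked formation in $O$. Do this periodically for all clauses, and perturb the added aircraft so that no two stationary aircraft are null. A sufficiently small perturbation is itself a motion, so each perturbed formation is $\varepsilon\eta$-locked.

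By periodicity and compactness, there is $D_0>0$ such that $|m|\ge2D_0$ for all pairs in all intended positions. For a formula with $N$ clauses, keep only the tokens and locked formations of those clauses. This gives $k=O(N)$ aircraft. Each solution defines a state that is strictly safe for every $D_s\le D_0$.

Up to lattice translation, the aircraft states in these configurations come from a fixed finite list. We replace that list by a rational one, close enough to leave the components unchanged. The reduction then takes polynomial time.

**Step 5: Flips give filtered trajectories.** During a flip, every clause has a true literal on a variable that does not change. Move the changing variable along its quarter circle. Then $\bar a\le2/3$ throughout, so the intended positions form a path in $\mathcal C^\circ$. Theorem 1 supplies a filtered trajectory.

**Step 6: Filtered trajectories give flips.** Fix a time and a clause. After applying a symmetry, the anchors and pegs in its set $P$ are within $\varepsilon\eta$ of their assigned states. Write the token centers as $z+\eta d$. We make no assumption about token headings.

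Linked aircraft have centers less than 2 apart. Projection onto an anchor's direction gives $\langle d,n\rangle<\chi(n)+2\varepsilon$. Every displacement is therefore within $O(\varepsilon)$ of its range. Projection onto a rope edge gives $s_j>0$. Averaging (4) over the clause and using $\sum\nu=0$, we obtain

$$\bar a<0.691+O(\varepsilon).\tag{6}$$

A variable token $(c,w)$ is unlinked to both its pegs $(c^\pm,w^\pm)$. Hence

$$2\eta|d_0|+2\varepsilon\eta\ \ge\ |c-c^+|+|c-c^-|\ >\ |w^+-w^-|\ \ge\ 2(1-2\varepsilon)\eta ,$$

so $|d_0|>1-3\varepsilon$.

To read a variable independently of the clause, apply the rigid motion that returns the center of one fixed peg to $z$ and the center of one fixed anchor to its original ray from $z$. Let $\hat d$ be the resulting displacement. Then $\hat d=d_0+O(\varepsilon)$ for every clause containing the variable.

Call true *available* when $\operatorname{Re}\hat d>0.7$, and false available when $\operatorname{Im}\hat d>0.7$. The constants in $O(\varepsilon)$ depend only on the ropes. We may therefore choose $\varepsilon$ so that two properties hold:

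- The larger coordinate of each $\hat d$ exceeds $0.705$.
- Every assignment of available values is a solution, since a violated clause would contradict (6).

The centers move at bounded speed. There is thus $\tau_0>0$, independent of the formula, such that each $\hat d$ changes by less than $0.005$ in time $\tau_0$.

Sample the trajectory at intervals of at most $\tau_0$, and assign each variable according to its larger coordinate. Each sampled assignment is still available at the next sample. Changing one variable at a time therefore joins consecutive samples by at most $3N$ flips. A trajectory of duration $t$ yields at most $3N(t/\tau_0+1)$ flips, and Lemma 2 gives both statements. ∎

*Remark 3.* Theorem 3 gives no bound on the number of added aircraft, so we have no numerical value for $D_0$. We do not claim Theorem 4 for the ratio $D_s/r\approx0.064$ used in [1]. Theorems 1, 2, and 5 hold for every $D_s>0$.

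## VI. RELEASING THE FLEET

One might try to avoid links by choosing another barrier function. The purpose of a shared evading maneuver is to supply inputs under which no pairwise barrier function decreases. When the barrier function depends only on relative states, this property already forces a constant maneuver.

**Proposition 1.** *Let $H$ be a locally Lipschitz function of two aircraft states, invariant under translations and rotations of the plane. Suppose every finite set of states admits inputs in $U$ with $\dot H\ge0$ for all ordered pairs of distinct members and all generalized gradients. Then one constant input, applied to all aircraft, has this property.*

*If also $H\ge0$ holds for all sufficiently distant pairs and implies separation at least $D_s$, then this input is a turn. In that case, any trajectory that keeps $H\ge0$ conserves the links of that turn.*

*Proof.* Consider the maps from single-aircraft states to $U$ that satisfy all the pairwise inequalities. They form a convex set that is compact in the product topology. It is nonempty by the finite intersection property.

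Translations act on this set by commuting continuous affine maps, so the Markov–Kakutani theorem gives a fixed point. The fixed points form a compact convex set preserved by rotations about the origin. A second application gives a map invariant under all rigid motions. Such a map is constant.

If this input had zero turn rate, a distant head-on pair would collide while keeping $H\ge0$. It is therefore a turn, which we may take to be a left turn by reflection. Since $H$ does not decrease along it, $H\ge0$ implies $|m|\ge D_s$. ∎

Such a barrier function must either reject a linked state or keep it linked. The obstruction disappears if the maneuver is allowed to change. Using several backups to enlarge a safe set is an established idea [20], and here a family with one parameter suffices.

**Theorem 5.** *Under Assumption 1, let $\Lambda=1+4r/D_s$. Any two states of $\mathcal C^\circ$ are joined by a trajectory made of finitely many pieces. Each piece is strictly safe and filtered by (3) for a shared maneuver $(v,\omega/\lambda)$ with $1\le\lambda\le\Lambda$.*

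*Proof.* For $x\in\mathcal C^\circ$, let $x^\lambda$ have the same headings as $x$ and positions multiplied by $\lambda$. For the maneuver $(v,\omega/\lambda)$ its coordinates are $(\lambda c_i,\lambda w_i)$, so it is strictly safe for that maneuver.

By compactness there is a partition $1=\lambda_0<\dots<\lambda_n=\Lambda$ such that $x^\lambda$ is strictly safe for $(v,\omega/\lambda_j)$ whenever $\lambda\in[\lambda_j,\lambda_{j+1}]$. Theorem 1 joins $x^{\lambda_j}$ and $x^{\lambda_{j+1}}$ in both directions.

All distances in $x^\Lambda$ exceed $4r+D_s$. For the original maneuver, that state therefore satisfies $m\ge|p_i-p_j|-4r>D_s$ and has no links. Apply this construction to both given states, and join the results by Theorems 1 and 2. ∎

## VII. CONCLUSION

In level flight, the barrier functions built from a shared turn conserve a linking sign for every pair of aircraft. The reachable sets are the components of the strictly safe set, and only the component without links allows the fleet to disperse. At small safety distances, the other components can hold formations nearly rigid and can encode PSPACE-complete problems.

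For design, this means that checking $h^{ij}>0$ before engaging the filter does not suffice to protect the mission. The signs of $m$ should be checked as well. If links are present, lowering the shared turn rate in steps releases the fleet without giving up the safety guarantee. An explicit value of $D_0$ remains to be found.

## Appendix

### An Analysis of Maps That Preserve Links

The states null to $x$, other than $x$ itself, form the surface

$$y(\psi,n)=\big(c_x+2\sin(\psi/2)\,n,\ w_xe^{\mathrm i\psi}\big),\qquad 0<\psi<2\pi,\quad |n|=1 .$$

The function $m(x,\cdot)$ changes sign across this surface. Moreover, any open piece of the surface determines $x$. For each $w$ in an arc, the piece contains an arc of centers on the circle with center $c_x$ and radius $|w-w_x|$. One such arc determines $c_x$, and three of the radii determine $w_x$.

*Proof of Lemma 1.* Take $c_0=0$.

**Step 1: Null pairs.** Let $y\ne x$ be null to $x$ and interior to $\Omega$, and suppose $\Gamma(y)=\{y'\}$. Approach $y$ from the two sides of the surface. The corresponding fibers converge to $y'$ because $\Gamma$ is compact. Property (A) then gives $m(x',y')=0$ for every $x'\in\Gamma(x)$.

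**Step 2: Fibers are single points.** Let $|c_x|\le15$ and fix $n$. Any two points of the curve $\psi\mapsto y(\psi,n)$ are linked, by the strict triangle inequality for three distinct points of a circle.

Lift the headings in the fibers over this curve to real numbers near $\arg w_x+\psi$. By (B), these sets of lifted headings are nondecreasing in $\psi$. Outside a countable set of parameters they are therefore single valued and continuous.

At such a parameter the whole fiber is a single point. Indeed, (A) bounds the center distance between members of two different fibers by the distance between their $w$ coordinates, and that bound tends to zero as the parameters approach each other.

Choose three such points $y_1,y_2,y_3$, with parameters arbitrarily near $(\pi,1)$, $(\pi,\mathrm i)$, and $(\pi/2,1)$. In center and heading coordinates, the gradient of $m(\cdot,y(\psi,n))$ at $x$ is $(-n,\cos(\psi/2))$. The three gradients are independent.

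For a small absolute $\varepsilon_0$, the map $x'\mapsto(m(x',y_l'))_{l=1}^3$ is thus injective within distance $\varepsilon_0$ of $x$. By Step 1 it vanishes on $\Gamma(x)$, so that fiber is a single point. Over $|c|\le15$, the set $\Gamma$ is consequently the graph of a continuous map $F$ that sends null pairs to null pairs.

**Step 3: A preserved distance.** Call $x,y$ *opposed* if $w_y=-w_x$ and $|c_x-c_y|=2\sqrt2$. We show that $F$ preserves this relation when both centers have modulus at most 10.

For unit $w$ we have $|w-w_x|+|w+w_x|\le2\sqrt2$, so no state is linked to both $x$ and $y$. The two states $z^\pm=((c_x+c_y)/2,\pm\mathrm iw_x)$ are null to both.

Since $F$ is continuous and close to the identity, Brouwer's fixed point theorem shows that its image contains all states with $|c|<13$. A state linked to both $F(x)$ and $F(y)$ would therefore have a preimage. By (A) and Step 2, that preimage would be linked to both $x$ and $y$, which is impossible. Hence

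$$S(w):=|w-w_{F(x)}|+|w-w_{F(y)}|\le|c_{F(x)}-c_{F(y)}|\qquad\text{for all }|w|=1 .$$

The states $F(z^\pm)$ are null to both images, so equality holds at their two distinct $w$ coordinates. Unless $w_{F(y)}=-w_{F(x)}$, however, $S$ has only one maximizer, the midpoint of the longer arc. The images thus have opposite headings, and their center distance is $\max S=2\sqrt2$.

**Step 4: The inner part.** Write $F(c,w)=(C_w(c),W_w(c))$. Two states of the inner part with the same $w$ are opposed to a common third state. Therefore $W_w(c)$ equals a constant $W(w)$ for $|c|<2$.

Let $|a|=|b|=2\sqrt2$, with the angle between $a$ and $b$ in $(\pi/3,2\pi/3)$, and let $|c+a+b|<3$. Give the vertices $c$, $c+a$, $c+a+b$, $c+b$ the second coordinates $w,-w,w,-w$. By Step 3, their image centers form a nondegenerate rhombus, so

$$C_w(c)+C_w(c+a+b)=C_{-w}(c+a)+C_{-w}(c+b).$$

Mollify in $c$, and differentiate once in $\arg a$ and once in $\arg b$. The Hessian of the mollified $C_w$ at $c+a+b$ vanishes on $(\mathrm ia,\mathrm ib)$. Since the directions range over an open set, the Hessian is zero. Thus every $C_w$ is affine on $|c|<3$. Write $C_w(c)=A_wc+t_w$, where $A_w$ is close to the identity.

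Suppose that $|C_w(s+a/2)-C_{w'}(s-a/2)|$ is constant for $|s|<1$ and all $a$ of a fixed length in $(0,2\sqrt2]$. Varying $s$ gives $A_w=A_{w'}$. Comparing $a$ with $-a$ then gives $t_w=t_{w'}$.

Applied to opposed pairs, this also gives $|A_wa|=|a|$, so $A_w$ is a rotation. Applied to null pairs, it shows that all the $C_w$ coincide and that $|W(w)-W(w')|=|w-w'|$. Being close to the identity, $W$ is a rotation as well. Hence $F$ equals a symmetry $\Phi$ on the inner part.

**Step 5: Propagation.** Suppose $\Gamma$ agrees with $\Phi$ on an open set $V$ interior to $\Omega$, and let $x\in\Omega$ be null to a point of $V$ other than $x$. For $x'\in\Gamma(x)$, Step 1 shows that $\Phi^{-1}(x')$ is null to an open piece of the null surface of $x$. Hence $x'=\Phi(x)$.

The condition on $x$ is open, as one sees by applying shifts. Induction along the chains now covers all of $\Omega$. ∎

### An Analysis of Local Formulas

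*Proof of Lemma 2.* Gopalan et al. [18, Theorems 2.9 and 2.10] proved that deciding connection by flips is PSPACE-complete for 3-CNF formulas. They also gave formulas on $n$ variables with connected solutions at distance $2^{\Omega(\sqrt n)}$. After removing constants, unit clauses, tautologies, and repetitions, each clause has two or three distinct variables. We make such a formula local using chains of implications, a standard device that also appears in [16].

Number the literal occurrences $1,\dots,L$, with those of each clause consecutive. Put variable $i$ at $(0,2i)$, and give its two literals the rows $2i$ and $2i+1$. In each row $t$, add variables $A_{s,t}$ at $(s,t)$ and the implications

$$A_{L,t}\Rightarrow\dots\Rightarrow A_{1,t}\Rightarrow\text{the literal of row }t .$$

If occurrence $s$ has its literal in row $t$, add variables $B_{s,0},\dots,B_{s,t}$ in column $s$ and the implications

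$$B_{s,0}\Rightarrow\dots\Rightarrow B_{s,t}\Rightarrow A_{s,t}.$$

Replace each original clause by the disjunction of its variables $B_{s,0}$. The new formula is local and has polynomial size. Its solutions restrict to solutions of the original, so flip sequences restrict to flip sequences that are no longer.

Conversely, the new variables form one implication tree for each literal. Extend an original solution by giving each tree the value of its literal. To imitate a flip, first turn off the tree of the literal that becomes false, from the leaves to the root. Then flip the variable and turn on the other tree, from the root to the leaves. Each original clause keeps a true literal on an unchanged variable, so every intermediate assignment is a solution. ∎
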